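\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}
\title{A Short Regret Analysis for Distributed Multimedia Content Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A content aggregator can serve a user from its own content network or ask another aggregator, which is itself still learning. Tekin and van der Schaar proposed the DISCOM algorithm for this problem and stated an explicit regret bound of order $T^{(2\gamma+d)/(3\gamma+d)}\log T$. We give a short proof of that bound, with smaller constants, for all horizons and all context sequences. It consists of one maximal inequality, a count, and two uses of the fact that a greedy choice among accurate estimates is nearly optimal. One correction to the statement is involved: the control functions are evaluated at the horizon $T$, which DISCOM already receives as input, instead of the current time $t$. Some correction is unavoidable, since we show that the printed version can have regret at least $T/4$. We also prove the bound with the printed control functions, after amending two rules of the algorithm.
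\end{abstract}

\section{Introduction}\label{sec:intro}

News and music services often draw on content held by several content aggregators (CAs). A CA observes the context of a user and then either shows one of its own contents or requests one from another CA. Learning which action is best is harder than in an ordinary bandit problem, because the quality of a reply depends on how much the other CA has learned.

The DISCOM algorithm of Tekin and van der Schaar \cite{TS} partitions the context space and, in each set of the partition, trains the other CAs before it evaluates them. Thresholds called \emph{control functions} determine how long training and exploration last. The main result of \cite{TS}, its Theorem~1, is an explicit sublinear bound on the regret of every CA.

Our proof of this bound rests on one observation. Suppose that all sample means are accurate to within $\delta$. Then every greedy reply of another CA is within $2\delta$ of its best content, and so is any average of such replies. Hence the requesting CA selects an action within $4\delta$ of the best one, and its user loses at most $6\delta$.

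The theorem cannot be proved exactly as printed, because in that form it is false. Its control functions grow with time, so a CA that has been declared trained may resume exploring while it is being evaluated. We prove the full inequality of \cite{TS}, with no added assumption on contexts, costs or relevance scores, under each of two corrections. The first keeps every rule of DISCOM and replaces $t$ by $T$ in the control functions. The second keeps the control functions and amends two rules.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prob} sets up the model. Section~\ref{sec:alg} describes DISCOM and states the main theorem. Section~\ref{sec:grow} gives the counterexamples and the second correction, and Section~\ref{sec:conc} concludes. The whole proof of the main theorem is in Appendices~\ref{app:max} and~\ref{app:main}.

\section{Related Work}\label{sec:related}

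We discuss first the analysis that we simplify, and then the sources of our tools.

\subsection{Related Work on Cooperative Contextual Bandits}

The model, the algorithm and the form of the bound are due to Tekin and van der Schaar \cite{TS}, who use the same three-phase design in \cite{TScoop,TSdata}. The proof in \cite{TS} divides actions and contents into suboptimal and near-optimal ones and compares each sample mean with two auxiliary i.i.d.\ processes. It then controls the number of suboptimal replies by Markov's inequality. We know of no later simplification or correction of it. We keep only its count of training and exploration slots \cite[Lemma~1]{TS}, which we prove again. Table~\ref{tab:comp} compares the two arguments.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & \cite{TS} & Theorem~\ref{thm:main}\\
\hline
Suboptimal and near-optimal sets & Two levels & No\\
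Auxiliary i.i.d.\ processes & Yes & No\\
Tail bound on number of bad replies & Yes & No\\
Estimates of series over time & Yes & No\\
Concentration step & At each level & Once\\
\hline
\end{tabular}
\caption{Ingredients of the two regret analyses.}
\label{tab:comp}
\end{table}

\subsection{Related Work on Multi-armed Bandits}

Arguing deterministically on a ``clean event'' is the textbook way to analyze explore-first algorithms \cite[Ch.~1]{Slivkins}, and we apply it at two levels at once. Our maximal inequality is a standard combination of results of Hoeffding \cite{Hoeffding} and Ville \cite{Ville}; see \cite{Howard}. Our counterexamples are instances of a known danger in combining bandit algorithms: a base learner that looks poor may never get the calls it needs to recover \cite{Corral}. Estimating from exploration slots only, as in our second correction, is a device familiar from the epoch-greedy algorithm \cite{LZ}.

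\section{Problem Formulation}\label{sec:prob}

We follow the model of \cite{TS}. The set of CAs is ${\cal M}=\{1,\dots,M\}$, and ${\cal M}_{-i}={\cal M}\setminus\{i\}$. CA $i$ has a finite nonempty set of contents ${\cal C}_i$, and $C_{\max}=\max_i|{\cal C}_i|$. In each slot $t=1,\dots,T$, it receives a user with context $x_i(t)\in[0,1]^d$. The context sequences are arbitrary and fixed. The CA selects an action $a_i(t)\in{\cal K}_i={\cal C}_i\cup{\cal M}_{-i}$: it shows either its own content or the content with which another CA replies. Action $k$ has a known cost $d^i_k\in[0,1]$.

\subsection{Relevance Scores}

A user with context $x$ who is shown content $c$ gives feedback $1$ (like) with probability $\pi_c(x)$, and $0$ otherwise. This holds conditionally on the past, on the selections in the current slot, and on the other feedback in that slot. The \emph{relevance scores} $\pi_c$ are unknown.

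\begin{assumption}\label{ass:holder}
For some $L,\gamma>0$, every content $c$ satisfies $|\pi_c(x)-\pi_c(x')|\le L\|x-x'\|^\gamma$ for all $x,x'\in[0,1]^d$, where the norm is Euclidean.
\end{assumption}

\subsection{The Benchmark and the Regret}

For a CA $j$ let $\pi_j(x)=\max_{c\in{\cal C}_j}\pi_c(x)$. If the user of CA $i$ in slot $t$ has context $x$ and is shown $c$, the \emph{loss} is
\[
\ell_i(t)=\max_{k\in{\cal K}_i}\big(\pi_k(x)-d^i_k\big)-\big(\pi_c(x)-d^i_{a_i(t)}\big)\in[0,2].
\]
The regret of CA $i$ is $R_i(T)=\mathrm{E}\sum_{t=1}^T\ell_i(t)$. Throughout, logarithms are natural and
\begin{gather*}
\alpha=\frac{\gamma}{3\gamma+d}<\frac13,\qquad h(t)=t^{2\alpha}\log t,\\
Z_i=|{\cal C}_i|+(M-1)(C_{\max}+1).
\end{gather*}

\section{The Content Matching Algorithm and Its Regret}\label{sec:alg}

DISCOM divides $[0,1]^d$ into $m_T^d$ hypercubes of edge $1/m_T$, where $m_T=\lceil T^{1/(3\gamma+d)}\rceil$. A user on a boundary is assigned to one adjacent hypercube, and we regard this assignment as given. For each hypercube $p$, CA $i$ keeps an \emph{estimate} $\bar r^i_{k,p}$ for each action $k$, which is the mean of $N^i_{k,p}$ recorded feedbacks. It also keeps the total $N^i_p=\sum_{k\in{\cal K}_i}N^i_{k,p}$ and a training counter $N^{\mathrm{tr},i}_{j,p}$ for each $j\in{\cal M}_{-i}$. All of these start at zero.

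Given control functions $H_1,H_2,H_3$, a CA $i$ whose user lies in $p$ follows the first rule below that selects an action.
\begin{enumerate}
\item \emph{Exploration of own content.} Call $c\in{\cal C}_i$ \emph{under-explored} if $N^i_{c,p}\le H_1(t)$. If there is such a content, show one.
\item \emph{Training.} Reset each counter $N^{\mathrm{tr},i}_{j,p}$ that is at most $H_2(t)$ to $N^j_p-N^i_{j,p}$. If one is still at most $H_2(t)$, request content from such a CA $j$.
\item \emph{Exploration of a CA.} If $N^i_{j,p}\le H_3(t)$ for some $j\in{\cal M}_{-i}$, request content from such a CA.
\item \emph{Exploitation.} Select $k\in{\cal K}_i$ maximizing $\bar r^i_{k,p}-d^i_k$.
\end{enumerate}
A CA $j$ that receives the request replies with an under-explored content for $p$ if it has one. Otherwise it gives a \emph{greedy} reply, that is, a maximizer of $\bar r^j_{c,p}$ over $c\in{\cal C}_j$.

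Feedback is processed at the end of the slot. After Rule~2, CA $i$ only increments $N^{\mathrm{tr},i}_{j,p}$. After any other rule, it records the feedback in its estimate for the selected action. A replying CA always records the feedback in its estimate for the content it supplied.

Theorem~1 of \cite{TS} asserts that the control functions
\begin{equation}\label{eq:printed}
H_1(t)=H_3(t)=h(t),\qquad H_2(t)=C_{\max}h(t)
\end{equation}
give, with $\beta_2=\sum_{t\ge1}t^{-2}$,
\begin{align}
R_i(T)\le{}&4(M+C_{\max}+1)\beta_2\notag\\
&+T^{1-\alpha}\,\frac{14Ld^{\gamma/2}+12+4(|{\cal C}_i|+M)MC_{\max}\beta_2}{1-\alpha}\notag\\
&+2^{d+1}Z_iT^{1-\alpha}\log T\notag\\
&+2^{d+1}\big(|{\cal C}_i|+2(M-1)\big)T^{1-3\alpha}.\label{eq:TS}
\end{align}
Here $1-\alpha=(2\gamma+d)/(3\gamma+d)$. Our main theorem evaluates the same functions at the horizon.

\begin{theorem}\label{thm:main}
Let all CAs run DISCOM with $H_1=H_3=h(T)$ and $H_2=C_{\max}h(T)$. Under Assumption~\ref{ass:holder}, for every $T\ge1$ and every CA $i$,
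\[
R_i(T)\le T^{1-\alpha}\big(6Ld^{\gamma/2}+9+2^{d+1}Z_i\log T\big).
\]
In particular \eqref{eq:TS} holds, and $R_i(T)=\tilde O\big(MC_{\max}T^{\frac{2\gamma+d}{3\gamma+d}}\big)$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The argument also gives a guarantee for individual users, which corresponds to \cite[Corollary~1]{TS}.

\begin{corollary}\label{cor:user}
In the setting of Theorem~\ref{thm:main}, suppose that $MC_{\max}\le T^\alpha\log T$. For each $t\le T$, the probability that CA $i$ exploits in slot $t$ and $\ell_i(t)>(6Ld^{\gamma/2}+7)T^{-\alpha}$ is at most $2Z_i/T^2$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\section{Regret When the Control Functions Grow with Time}\label{sec:grow}

The proof of \cite[Lemma~2]{TS} treats each reply recorded by time $t$ as a greedy reply based on $h(t)$ samples of every content. Under \eqref{eq:printed} this can fail in two ways. A large total $N^j_p$ does not imply that every content of CA $j$ is well explored, so a recorded reply need not be greedy. Also, an estimate may be dominated by old replies, which were based on far fewer than $h(t)$ samples. The following amendments address these two points.
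\begin{itemize}
\item[(A)] In Rule~2, CA $j$ is eligible for training exactly when it has an under-explored content for $p$. Equivalently, $H_2(t)$ is compared with $C_{\max}\min_{c\in{\cal C}_j}N^j_{c,p}$.
\item[(B)] A CA that makes a request under Rule~4 does not record the feedback.
\end{itemize}
The next theorem shows that \eqref{eq:TS} is false under \eqref{eq:printed}, and that neither amendment alone restores it.

\begin{theorem}\label{thm:counter}
Let $M=2$, and let both CAs run DISCOM with \eqref{eq:printed}. Fix $L,\gamma,d$, and let $T$ be sufficiently large.
\begin{itemize}
\item[(i)] There is an instance with $C_{\max}=3$ and $R_1(T)\ge T/4$. This remains true under (B) alone.
\item[(ii)] Suppose that $d>\gamma$ and that ties between greedy replies, which \cite{TS} leaves unspecified, are broken in a fixed order. There is an instance with $C_{\max}=2$ and $R_1(T)=\Omega(T^{1-4\alpha^2}/\log^2T)$, where $1-4\alpha^2>1-\alpha$. This remains true under (A) alone.
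\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:counter}.
\end{IEEEproof}

With both amendments, our argument applies to the printed control functions.

\begin{theorem}\label{thm:grow}
Let all CAs run DISCOM with \eqref{eq:printed}, amended by (A) and (B). Under Assumption~\ref{ass:holder}, for every $T\ge1$ and every CA $i$,
\[
R_i(T)\le T^{1-\alpha}\Big(6Ld^{\gamma/2}+\frac{10}{1-\alpha}+2^{d+1}Z_i\log T\Big).
\]
In particular \eqref{eq:TS} holds.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:grow}.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

The regret bound for DISCOM follows from two greedy comparisons on one event of high probability. What the argument needs is that a CA be judged by replies it gave after adequate exploration. Constant control functions ensure this for all but a few replies, while growing ones require a change in the rules. It would be interesting to know for which natural arrival processes the printed version satisfies the bound without any change.

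\appendices

\section{A Bound on Sample Means}\label{app:max}

Consider an estimate with $N\ge1$ samples. Let $S$ be the sum, over these samples, of the feedback minus its conditional mean. We call $|S|/N$ the \emph{noise} of the estimate.

\begin{lemma}\label{lem:max}
Let $n,u>0$. The probability that a given estimate ever has at least $n$ samples and noise greater than $u$ is at most $2e^{-2nu^2}$.
\end{lemma}
\begin{IEEEproof}
Reveal the feedbacks one user at a time. Whether a feedback will be recorded in the estimate is decided before it is drawn. Hoeffding's lemma \cite{Hoeffding} states that $\mathrm{E}e^{\lambda(Y-\mathrm{E}Y)}\le e^{\lambda^2/8}$ for $Y\in[0,1]$ and real $\lambda$. Hence the two processes $\exp(\pm4uS-2u^2N)$ are nonnegative supermartingales starting at $1$. If $N\ge n$ and $|S|>uN$, one of them exceeds $e^{2nu^2}$. By Ville's inequality \cite{Ville}, such a process ever reaches a level $w>0$ with probability at most $1/w$.
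\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:user}}\label{app:main}

\subsection{Definitions and Notation}

Put $C=C_{\max}$, $H=h(T)$ and $\epsilon=Ld^{\gamma/2}T^{-\alpha}$. Fix a CA $i$ and a slot $t$. Let $x=x_i(t)$, and let $p$ be its hypercube. The \emph{relevant} estimates are $\bar r^i_{k,p}$ for $k\in{\cal K}_i$, and $\bar r^j_{c,p}$ for $j\in{\cal M}_{-i}$ and $c\in{\cal C}_j$. There are at most $Z_i$ of them.

We measure everything that happens in $p$, in any slot, at the single context $x$. The \emph{shortfall} of a reply $c$ of CA $j$ is $\pi_j(x)-\pi_c(x)\in[0,1]$. An estimate is \emph{$\delta$-accurate} if it is within $\delta$ of the average of $\pi_c(x)$ over its samples, where $c$ is the content that produced the sample. By Assumption~\ref{ass:holder}, each $\pi_c$ varies by at most $L(\sqrt d/m_T)^\gamma\le\epsilon$ on $p$. Therefore a relevant estimate with noise at most $u$ is $(\epsilon+u)$-accurate.

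\subsection{Two Deterministic Lemmas}

The first lemma holds for any control functions.

\begin{lemma}\label{lem:greedy}
(i) A greedy reply based on $\delta$-accurate estimates has shortfall at most $2\delta$.

(ii) Suppose that in slot $t$ CA $i$ exploits, no CA has an under-explored content for $p$, and all relevant estimates are $\delta$-accurate. If the replies recorded in each $\bar r^i_{j,p}$ have average shortfall at most $s$, where $s\ge0$, then $\ell_i(t)\le4\delta+s$.
\end{lemma}
\begin{IEEEproof}
(i) If $c$ is the reply and $c^*$ is the best content of CA $j$ at $x$, then
\[
\pi_c(x)+\delta\ge\bar r^j_{c,p}\ge\bar r^j_{c^*,p}\ge\pi_j(x)-\delta.
\]
(ii) Every $k\in{\cal K}_i$ satisfies
\[
\pi_k(x)-s-\delta\le\bar r^i_{k,p}\le\pi_k(x)+\delta.
\]
So the selected action maximizes $\pi_k(x)-d^i_k$ to within $2\delta+s$. If it is a request, the reply loses at most $2\delta$ more, by (i).
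\end{IEEEproof}

\begin{lemma}\label{lem:count}
With the control functions of Theorem~\ref{thm:main}, the following hold in each hypercube $p$.

(i) CA $i$ trains or explores at most $Z_i(H+1)$ times.

(ii) If $N^{\mathrm{tr},i}_{j,p}>CH$ while CA $j$ has an under-explored content, then $N^i_{j,p}<MC$.
\end{lemma}
\begin{IEEEproof}
We always have
\begin{equation}\label{eq:inv}
N^{\mathrm{tr},i}_{j,p}+N^i_{j,p}\le N^j_p,
\end{equation}
because a request from $i$ to $j$ adds one to both sides, a reset gives equality, and other updates can only increase the right side. In particular, a reset never lowers $N^{\mathrm{tr},i}_{j,p}$.

(i) Each use of Rules 1--3 increments a nondecreasing counter that has not yet passed its threshold. The number of uses is thus at most
\[
(|{\cal C}_i|+M-1)(H+1)+(M-1)(CH+1)\le Z_i(H+1).
\]

(ii) Since $H_1$ is constant, CA $j$ had an under-explored content in every earlier slot. It has therefore served all its users and requests in $p$ with under-explored contents. Each $N^j_{c,p}$ has grown only from values at most $H$, and by at most $M$ in one slot. Hence $N^j_p\le C(H+M)$, and \eqref{eq:inv} gives the claim.
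\end{IEEEproof}

\subsection{Bounding the Regret}

\emph{One exploitation slot.} Let $u=T^{-\alpha}$ and $\delta=\epsilon+u$. Assume that $MC\le T^\alpha\log T=uH$, as in Corollary~\ref{cor:user}. By Lemma~\ref{lem:max}, outside an event of probability at most $2Z_ie^{-2Hu^2}=2Z_i/T^2$, every relevant estimate is $\delta$-accurate whenever it has at least $H$ samples. Suppose that this holds and that CA $i$ exploits in slot $t$.

For each $j\in{\cal M}_{-i}$ we have $N^{\mathrm{tr},i}_{j,p}>CH$ and $N^i_{j,p}>H\ge MC$. By Lemma~\ref{lem:count}(ii), CA $j$ has no under-explored content. So all relevant estimates have more than $H$ samples and are $\delta$-accurate.

CA $i$ records a reply only when $N^{\mathrm{tr},i}_{j,p}>CH$. By Lemma~\ref{lem:count}(ii) again, all replies recorded in $\bar r^i_{j,p}$ after the first $MC$ were greedy. By Lemma~\ref{lem:greedy}(i), the recorded replies have average shortfall at most $2\delta+MC/H\le2\delta+u$. Lemma~\ref{lem:greedy}(ii) now gives
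\[
\ell_i(t)\le6\delta+u=6\epsilon+7u.
\]
This proves Corollary~\ref{cor:user}.

\emph{All slots.} Since $R_i(T)\le2T$, the theorem is trivial unless
\begin{equation}\label{eq:wlog}
T\ge3\quad\text{and}\quad2^dZ_i\log T\le T^\alpha.
\end{equation}
Under \eqref{eq:wlog} we have $MC\le2Z_i\le T^\alpha$, so the corollary applies. We also have $T^\alpha\ge2$, and so $2^{d+1}Z_i\le T^{2\alpha}$. There are at most $2^dT^{1-3\alpha}$ hypercubes. By Lemma~\ref{lem:count}(i), training and exploration therefore lose at most
\begin{equation}\label{eq:explore}
2^{d+1}T^{1-3\alpha}Z_i(H+1)\le T^{1-\alpha}\big(2^{d+1}Z_i\log T+1\big).
\end{equation}
By the corollary, the expected loss in exploitation is at most
\[
T(6\epsilon+7u)+4Z_i/T\le T^{1-\alpha}\big(6Ld^{\gamma/2}+8\big).
\]
Adding the two bounds proves Theorem~\ref{thm:main}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

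Let $H=h(T)$, $\tau=\lceil5H\rceil$ and $n=\lfloor h(\tau)\rfloor+1$. As $T\to\infty$, we have $\tau=o(T)$, $n\to\infty$ and $n=o(H)$. We use only the contexts $\mathbf 0=(0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$, which lie in different hypercubes. All counts refer to the hypercube $p$ of $\mathbf 0$. The relevance scores are constant, so Assumption~\ref{ass:holder} holds. Costs that are not mentioned are zero.

\subsection{Replies That Are Not Greedy}

Let ${\cal C}_1=\{f\}$ and ${\cal C}_2=\{g,b,b'\}$, with
\[
\pi_f=\pi_g=1,\quad\pi_b=\pi_{b'}=0,\quad d^1_f=\tfrac12,\quad d^2_1=1.
\]
CA 2 has context $\mathbf 0$ for $t\le\tau$, and CA 1 has context $\mathbf 0$ for $t>T/2$. All other contexts are $\mathbf 1$.

In the first $\tau$ slots, CA 2 uses Rules 1, 2 and 3 at most $3n$, $3n$ and $n$ times, and its Rule~4 always selects $g$. So at time $T/2$ each of $b,b'$ has at most $n$ samples, while $g$ has at least $\tau-7n>3H$. In particular, $g$ is never under-explored again. When CA 1 first reaches Rule~2 in $p$, its training counter is reset to more than $3H$. Hence it never trains in $p$.

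We show by induction that every reply to CA 1 in $p$ is disliked. As long as this is so, $\bar r^1_{2,p}=0$ and Rule~4 selects $f$. The next request, in a slot $t>T/2$, is then made under Rule~3, so at most $H$ requests precede it. Thus $b$ and $b'$ together have at most $2n+H$ samples. For large $T$ this is at most $2h(T/2)\le2h(t)$, because $2h(T/2)/H\to2^{1-2\alpha}>1$. So one of $b,b'$ is under-explored, and the reply is disliked.

Every slot after $T/2$ therefore gives CA 1 a net reward of at most $1/2$, while the benchmark earns $1$. Hence $R_1(T)\ge T/4$. No request in $p$ is made under Rule~4, so (B) changes nothing. This proves (i).

\subsection{Replies That Are Out of Date}

Let $x_1(t)=\mathbf 0$ and $x_2(t)=\mathbf 1$ for all $t$. Let ${\cal C}_1=\{f\}$ and ${\cal C}_2=\{b,g\}$, with ties resolved in favor of $b$, and let
\[
\pi_b=0,\quad\pi_f=1/n,\quad\pi_g=2/n,\quad d^1_f=1/(2T).
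\]
Draw the successive feedbacks for $f$ and for $g$ in $p$ in advance. Let $E$ be the event that the first like of $f$ is among its samples $n+1,\dots,2n$, and that the first $2n$ samples of $g$ are dislikes. Then $\mathrm{P}(E)\to e^{-5}(1-e^{-1})>0$.

Assume $E$, and let $\sigma$ be the slot in which $f$ is first liked. For large $T$ we have $h(T/4)\ge2n$, so Rule~1 ensures that $\sigma\le\lceil T/4\rceil+2n\le T/2$.

A request in a slot $t<\sigma$ requires $h(t)<N^1_{f,p}<2n$. Until $g$ is liked, it is returned only when it has at most $h(t)$ samples. By induction, all replies before $\sigma$ are disliked. Up to and including slot $\sigma$, Rule~4 thus prefers CA 2 to $f$, which has a positive cost. So $f$ is shown in slot $\sigma$ under Rule~1. This gives $h(\sigma)\ge n$, and hence $\sigma>\tau$.

In the first $\tau$ slots, CA 1 uses Rule~1 at most $n$ times and Rule~2 at most $2n$ times, with or without (A). All its other slots are recorded requests. Hence $N^1_{2,p}\ge\tau-3n>H$, and Rule~3 never applies again. After slot $\sigma$,
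\[
\bar r^1_{f,p}-d^1_f\ge\frac1T-\frac1{2T}>0=\bar r^1_{2,p},
\]
so Rule~4 selects $f$ and $\bar r^1_{2,p}$ is never updated. Apart from at most $2(H+1)$ trainings, every later slot shows $f$ and loses at least $1/n$. Therefore
\[
R_1(T)\ge\mathrm{P}(E)\,\frac{T/2-2(H+1)}{n}.
\]
Finally, $n=O(T^{4\alpha^2}\log^2T)$, and $d>\gamma$ gives $4\alpha^2<\alpha$. This proves (ii).\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:grow}}\label{app:grow}

We use the notation of Appendix~\ref{app:main} and may again assume \eqref{eq:wlog}. Lemmas~\ref{lem:max} and~\ref{lem:greedy} are unaffected by the amendments. Under (A), each training of CA $j$ samples an under-explored content, so there are at most $C(H+1)$ of them in a hypercube. The counts for Rules 1 and 3 are as before, since $h(t)\le H$. Hence \eqref{eq:explore} still bounds the loss in training and exploration.

Fix a slot $t$ in which CA $i$ can exploit, and let $n=\lfloor h(t)\rfloor+1$. Then $t\ge2$. Also $n\le t$, because $N^i_{j,p}$ (or $N^i_{c,p}$ if $M=1$) must reach $n$ and grows by at most one per slot. Put $u_q=\sqrt{(\log t)/q}$, so that $u_n\le t^{-\alpha}$. By Lemma~\ref{lem:max}, outside an event of probability at most $2Z_in/t^2\le2Z_i/t$, the following holds for $q=1,\dots,n$: every relevant estimate is $(\epsilon+u_q)$-accurate whenever it has at least $q$ samples. Suppose that this holds and that CA $i$ exploits in slot $t$.

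By (B), each $\bar r^i_{j,p}$ has exactly $n$ samples. The $q$th was taken under Rule~3, in a slot $t'$ with $q-1\le h(t')$. By (A), every content of CA $j$ then had more than $h(t')$ samples, hence at least $q$. That reply was greedy, and its shortfall is at most $2(\epsilon+u_q)$ by Lemma~\ref{lem:greedy}(i). Since $\sum_{q\le n}u_q\le2nu_n$, the average shortfall is at most $2\epsilon+4u_n$.

In slot $t$ itself, (A) ensures that no content is under-explored, and all relevant estimates have at least $n$ samples. Lemma~\ref{lem:greedy}(ii) with $\delta=\epsilon+u_n$ gives $\ell_i(t)\le6\epsilon+8t^{-\alpha}$. The expected loss in exploitation is therefore at most
\[
\sum_{t=2}^T\Big(6\epsilon+\frac8{t^{\alpha}}+\frac{4Z_i}{t}\Big)\le T^{1-\alpha}\Big(6Ld^{\gamma/2}+\frac8{1-\alpha}+1\Big),
\]
where we used $4Z_i\log T\le2T^\alpha\le T^{1-\alpha}$, a consequence of \eqref{eq:wlog}. Adding \eqref{eq:explore} completes the proof.\hfill$\blacksquare$

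\end{document}
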